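# Reflected Steps: A Gradient-Free Convergence Proof for Gradient Assisted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Assisted Learning (GAL) lets several organizations minimize a common convex loss while each keeps its own data and models. Its convergence theorem, due to Diao, Ding, and Tarokh, rests on the analysis of boosting by Zhang and Yu. That analysis linearizes the loss, expands the current model and a comparator in common coordinates, and solves a recursion with a separate lemma. In this work, we prove the theorem and its rate using one second difference, two applications of convexity, and a telescoping sum. The proof uses no gradient, no coefficient expansion, and no auxiliary lemma. We also show that the rate must be measured against a fixed comparator when the infimum of the loss is not attained.

## 1 Introduction

Organizations that observe different features of the same objects can often predict better together than alone. In GAL [1], each of them proposes a local function, and a service receiver adds a weighted average of the proposals to her model. The main theorem of [1] states that, with suitably bounded learning rates, the loss converges to its infimum over the span of all the local function classes.

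The difficulty is that a round is only known to compete with steps along *single* local functions, whereas a good model is a *combination* of them. The greedy choice bounds the loss from below at the vertices of a convex set, and convexity does not carry lower bounds from the vertices to their hull. Existing proofs get around this by replacing the loss with its linearization.

Our idea is to look in the opposite direction. By smoothness, a lower bound on the loss after a step gives an upper bound on the loss after the reflected step. Upper bounds do pass to the convex hull. Hence, if a round makes little progress, no short step can raise the loss by much. But if some comparator is much better than the current model, stepping directly away from it raises the loss. Comparing these two statements gives the theorem. We make two contributions.

- We give a short, self-contained proof of the GAL theorem, covering both the limit and the rate, under the original assumptions. It works with function values alone.
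- We make the rate statement precise, and show by example that it cannot be extended to an unattained infimum.

## 2 Related work

**Gradient Assisted Learning.** The proof in [1, Appendix B] introduces an $\ell_1$ norm on the span and represents the current model and a comparator over a common finite set. It applies Taylor's formula along each member of that set and sums the results with weights given by the coefficient differences. It then invokes Lemma 4.2 of [2]. We keep the algorithm and the assumptions, and use none of these steps.

**Gradient Boosting.** The closest earlier result is that of Zhang and Yu [2, Lemmas 4.1 and 4.2]. The comparison with an arbitrary fixed function, the radius that grows with the accumulated step size, and the form of our bound (4) are all theirs. Biau and Cadre [3] prove convergence for a different step-size rule, through subgradients and a subsequence argument. What we change is how the one-round inequality is obtained.

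**Greedy Expansions.** The shortest earlier argument we know for a limit theorem of this type is Temlyakov's [4, Lemmas 1.1 and 3.1, Theorem 3.1]. It uses second differences to bound the error of the linearization, and then estimates the supremum of the gradient over the dictionary. DeVore and Temlyakov [5] study algorithms that use only function values, but analyze them by comparison with gradient-based ones. In contrast, we apply the second difference directly to the greedy step.

**Convex Analysis.** Two of our devices are classical. Reflection through a point is the usual way to show that a convex function bounded above near that point is also bounded below there (see, e.g., [6]). Weighting the optimality gap by the accumulated step size appears in [4, Section 5] and in Nesterov's analysis of the conditional gradient method [7]. We have not seen reflection used to remove the gradient from the analysis of boosting.

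## 3 Gradient Assisted Learning

### 3.1 Notation

Let $\mathcal F_1,\dots,\mathcal F_M$ be the nonempty function classes of $M$ organizations, all regarded as functions of the joint feature vector. Put

$$
\mathcal G=\bigcup_{m=1}^M(\mathcal F_m\cup-\mathcal F_m),\qquad \mathcal K=\operatorname{conv}\mathcal G,\qquad \mathcal S=\operatorname{span}\mathcal G .
$$

The set $\mathcal K$ is convex and symmetric, so it contains $0$. Thus $r\mathcal K\subseteq r\mathcal K+s\mathcal K=(r+s)\mathcal K$ for $r,s\ge0$, and each element of $\mathcal S$ lies in $B\mathcal K$ for some $B>0$. Let $P_M$ be the probability simplex. For learning-rate ranges $a_1,a_2,\dots$, write

$$
a_{1:t}=\sum_{\tau=1}^t a_\tau,\qquad R_t=\sum_{\tau=1}^t\frac{a_{1:\tau}}{a_{1:t}}\,a_\tau^2 .
$$

A round with $a_t=0$ changes neither the model nor these sums, so we may take every $a_t>0$.

### 3.2 Problem

The goal is to approach $\mathcal L^*=\inf_{\mathcal S}\mathcal L$ for a loss $\mathcal L:\mathcal S\to\mathbb R$. The infimum need not be attained and may be $-\infty$. We use the assumptions of [1], omitting the existence of $\nabla\mathcal L$, which we never need.

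**(A1)** The loss $\mathcal L$ is convex. There is a constant $C$ such that, for all $F\in\mathcal S$ and $g\in\bigcup_m\mathcal F_m$, the function $u\mapsto\mathcal L(F+ug)$ is twice differentiable with second derivative at most $C$.

**(A2)** $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.

### 3.3 The GAL Algorithm

The theorem of [1] concerns the following form of GAL, specified in its Appendix B. Start from $F^0\in\mathcal F_1$. In round $t$, each organization $m$ computes

$$
(\alpha_m^t,f_m^t)\in\operatorname*{argmin}_{|\alpha|\le a_t,\ g\in\mathcal F_m}\mathcal L(F^{t-1}+\alpha g). \tag{1}
$$

The service receiver then computes

$$
(\hat w^t,\hat\eta^t)\in\operatorname*{argmin}_{w\in P_M,\ |\eta|\le a_t}\mathcal L\Big(F^{t-1}+\eta\sum_m w_mf_m^t\Big) \tag{2}
$$

and sets $F^t=F^{t-1}+\hat\eta^t\sum_m\hat w_m^tf_m^t$. Appendix A.3 covers approximate minimizers.

Since (2) may put all the weight on one organization $m$ and take $\eta=\alpha_m^t$, the new model is at least as good as every candidate in (1). Therefore

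$$
F^t-F^{t-1}\in a_t\mathcal K,\qquad \mathcal L(F^t)\le\mathcal L(F^{t-1}-a_th)\quad\text{for all }h\in\mathcal G. \tag{3}
$$

This is all we use about the algorithm.

**Theorem 1.** *Under (A1) and (A2), $\mathcal L(F^t)\to\mathcal L^*$. Moreover, $R_t\to0$, and for every $f\in\mathcal S$ there is a constant $c_f$ such that*

$$
\mathcal L(F^t)-\mathcal L(f)\le c_fR_t\qquad\text{for all }t\ge1 .
$$

*In particular, $0\le\mathcal L(F^t)-\mathcal L^*=O(R_t)$ whenever the infimum is attained.*

## 4 Theoretical Analysis

**Remarks on Theorem 1.** The statement in [1] gives the rate $O(R_t)$ without naming a reference value. Its proof bounds the gap to an arbitrary fixed $f\in\mathcal S$, which is the form stated above. The stronger reading, $\mathcal L(F^t)-\mathcal L^*=O(R_t)$ with no attainment assumption, is false (Appendix A.1).

### 4.1 Proof of Theorem 1

Fix $f\in\mathcal S$ and $B>0$ with $F^0-f\in B\mathcal K$. Let

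$$
b_t=B+a_{1:t}\quad(b_0=B),\qquad \Delta_t=\mathcal L(F^t)-\mathcal L(f).
$$

Consider round $t$, and write $F=F^{t-1}$ and $a=a_t$.

**Reflect.** For $h\in\mathcal G$, the function $u\mapsto\mathcal L(F+uh)-Cu^2/2$ is concave by (A1). Using (3) and then midpoint concavity,

$$
\mathcal L(F^t)+\mathcal L(F+ah)\ \le\ \mathcal L(F-ah)+\mathcal L(F+ah)\ \le\ 2\mathcal L(F)+Ca^2 .
$$

The leftmost expression is convex in $h$, so it is at most $2\mathcal L(F)+Ca^2$ for every $h\in\mathcal K$.

**Step away from the comparator.** By (3), $F-f\in b_{t-1}\mathcal K\subseteq b_t\mathcal K$, so we may take $h=(F-f)/b_t$. Then $F=\frac{b_t}{b_t+a}(F+ah)+\frac{a}{b_t+a}f$, and convexity gives

$$
\mathcal L(F+ah)\ \ge\ \mathcal L(F)+\frac{a}{b_t}\Delta_{t-1}.
$$

**Sum.** Together, the two inequalities give $\Delta_t\le(1-a_t/b_t)\Delta_{t-1}+Ca_t^2$. Multiplying by $b_t$ yields $b_t\Delta_t\le b_{t-1}\Delta_{t-1}+Cb_ta_t^2$, which telescopes to

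$$
b_t\Delta_t\ \le\ B\Delta_0+C\sum_{\tau=1}^t b_\tau a_\tau^2 . \tag{4}
$$

Now $b_t\ge a_{1:t}$ and $b_\tau\le(1+B/a_1)\,a_{1:\tau}$, while the first term of $R_t$ shows that $1/a_{1:t}\le R_t/a_1^3$. Hence $\Delta_t\le c_fR_t$ with

$$
c_f=B|\Delta_0|/a_1^3+C(1+B/a_1).
$$

Finally, the $\tau$-th term of $R_t$ is at most $a_\tau^2$ and tends to $0$ as $t\to\infty$. By (A2) and dominated convergence, $R_t\to0$. Thus $\limsup_t\mathcal L(F^t)\le\mathcal L(f)$ for every $f\in\mathcal S$. Since $\mathcal L(F^t)\ge\mathcal L^*$, we conclude that $\mathcal L(F^t)\to\mathcal L^*$. $\blacksquare$

### 4.2 Comparison with Earlier Proofs

Table 1 lists what each argument needs. The last row is a matter of bookkeeping, since the earlier recursions can also be arranged to telescope. The main saving is in the first two rows. Earlier proofs pass to a linear model, extract a good direction from it, and pass back to the loss. After reflection, convexity of the loss itself does all of this.

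*Table 1: Ingredients of the convergence proofs.*

| | GAL [1], following [2] | Greedy expansions [4] | This work |
|---|---|---|---|
| Linearization of the loss | Yes | Yes | No |
| From single directions to the comparator | Coefficient expansions, signs, and a weighted sum | Supremum of the gradient over the dictionary | Convexity |
| Side conditions | Zero-distance case, $\varepsilon$-slack, positive parts | Normalization keeping the factors in $[0,1]$ | None |
| Solving the recursion | Lemma 4.2 of [2] | Product expansion, and a sequence lemma for rates | One sum |

## 5 Conclusion

We gave an elementary proof of the convergence theorem for Gradient Assisted Learning. Reflecting the greedy step turns its guarantee into an inequality that holds on the whole convex hull of the local classes. Testing this inequality in the direction away from a comparator yields both the limit and the rate. Because the proof uses only (3), it applies unchanged to any other aggregation rule with those two properties.

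## Appendix A. Additional Discussions

Nothing in this appendix is needed for the proof of Theorem 1.

### A.1 The rate fails for an unattained infimum

Let every $\mathcal F_m$ consist of the constant functions $0$ and $1$, so that $\mathcal S=\mathbb R$. Take $F^0=0$, $a_t=1/t$, and

$$
\mathcal L(u)=\begin{cases}(1+u)^{-1/2},&u\ge0,\\[2pt] 1-u/2+3u^2/8,&u<0.\end{cases}
$$

This loss is decreasing and twice continuously differentiable, with $0<\mathcal L''\le3/4$ and $\mathcal L^*=0$. All the assumptions of [1] hold. Since $F^t\le a_{1:t}$, we have $\mathcal L(F^t)\ge(1+a_{1:t})^{-1/2}$. On the other hand,

$$
R_t\le\frac1{a_{1:t}}\sum_{\tau\ge1}\frac{1+\log\tau}{\tau^2}=O\Big(\frac1{a_{1:t}}\Big).
$$

Therefore $(\mathcal L(F^t)-\mathcal L^*)/R_t\to\infty$.

### A.2 Recovering the constant $C/2$

The explicit bounds in [1, 2] have $C/2$ where (4) has $C$. This does not affect Theorem 1, and a shorter reflected step removes the difference. For $s>0$ and $h\in\mathcal G$, concavity of $u\mapsto\mathcal L(F+uh)-Cu^2/2$ at the points $-a,0,s$, together with (3), gives

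$$
\mathcal L(F^t)+\frac as\big(\mathcal L(F+sh)-\mathcal L(F)\big)\le\mathcal L(F)+\frac C2\,a(a+s).
$$

As before, this extends to all $h\in\mathcal K$. For $h=(F-f)/b_t$, convexity gives $\mathcal L(F+sh)-\mathcal L(F)\ge(s/b_t)\Delta_{t-1}$. Letting $s\downarrow0$ yields $\Delta_t\le(1-a_t/b_t)\Delta_{t-1}+Ca_t^2/2$, and hence (4) with $C/2$ in place of $C$.

### A.3 Approximate minimization

It is remarked in [1] that (1) and (2) may each be solved to within an additive error $\delta_t$, provided $\sum_t\delta_t<\infty$. In that case the inequality in (3) gains the term $2\delta_t$. The proof of (4) is unchanged, with $Ca_t^2$ replaced by $e_t=Ca_t^2+2\delta_t$, and gives

$$
\Delta_t\le\frac{B}{b_t}\Delta_0+\sum_{\tau=1}^t\frac{b_\tau}{b_t}\,e_\tau .
$$

Since $b_t\uparrow\infty$ and $\sum_te_t<\infty$, the right side tends to $0$ by dominated convergence. Again $\mathcal L(F^t)\to\mathcal L^*$.
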